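# A SHORT PROOF OF THE LOCAL CONVERGENCE THEOREM FOR EXACT JDSVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hochstenbach's theorem on the local quadratic and cubic convergence of the Jacobi-Davidson SVD method (JDSVD). As in the original proof, the singular value is simple and nonzero, the correction equation is solved exactly, and the correction is added to the current vectors. Let $\varepsilon$ measure the angular error of these vectors, and $\delta$ that of the test and normalization vectors. If $\delta\varepsilon$ is small, a single linear system shows that the step is well defined and that the new error is $\mathcal O(\delta\varepsilon^2)$. Both rates follow from this bound. For the cubic rate, the test and normalization vectors need not coincide.

**Key words.** Jacobi-Davidson, singular value decomposition, correction equation, Rayleigh quotient iteration, quadratic convergence, cubic convergence.

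**AMS subject classifications.** 65F15.

## 1. Introduction.

Suppose that $u$ and $v$ approximate the singular vectors $u_*$ and $v_*$ belonging to a simple singular value $\sigma>0$ of a real $m\times n$ matrix $A$. The JDSVD method of Hochstenbach [4] computes a correction $(s,t)$ from a projected linear system, which involves test vectors $x,y$ and normalization vectors $a,b$. The main convergence result [4, Prop. 6.2] concerns the update $(u+s,v+t)$ when this system is solved exactly. For fixed $a,x\not\perp u_*$ and $b,y\not\perp v_*$, the local convergence is quadratic. It is cubic if $a=x$ and $b=y$, and these vectors approximate $u_*$ and $v_*$ to the same order as $u$ and $v$ do. Results of this kind have been approached in two ways.

One approach treats the step as a Newton step. The proof in [4], modeled on that of Sleijpen, Booten, Fokkema, and van der Vorst for eigenproblems [8, Lemma 3.1, Th. 3.2], is of this type. It is the only proof of the full statement that we know. A lemma first shows, by way of the kernels of $(A^TA-\sigma^2I)^2$ and $(AA^T-\sigma^2I)^2$, that the projected operator at the solution is a bijection between two subspaces. This property is carried over to the current iterate, where in the cubic case the subspaces move as well. A comparison of the computed correction with the ideal one then gives the quadratic rate, and a further estimate, using $a=x$ and $b=y$, gives the cubic rate. For a general Newton framework for related iterations, see [6].

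The other approach views the exact step as a step of inverse iteration [9], and splits the iterate along the wanted vector and its complement. This is the classical analysis of Rayleigh quotient iteration (RQI) [7, Ch. 4]; see [3] for a recent application to Jacobi-Davidson. For the SVD, the corresponding form of the step appears in [4, §7.1], and Huang and Jia [5] combine it with the splitting to study inner iterations with a fixed target. The RQI argument does not carry over directly: the right-hand side now contains two unknown scalars, and normalization removes only one of them.

Our proof belongs to the second approach, and uses the inhomogeneous coordinates familiar from work on invariant subspaces [1, 2]. Its main point is to eliminate the components along $u_*$ and $v_*$ by means of the two normalization conditions. What remains is a square system for the new error itself, whose matrix is close to one fixed nonsingular matrix, independent of $a,b,x,y$. Solvability and both rates can be read off from this system. We need no bijectivity lemma, no ideal correction, and no separate estimate for the cubic case. The only tools are the SVD and the Neumann series.

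We recall the method in §2 and prove the theorem in §3. Some complements, not needed for the proof, are collected in §4, and §5 contains the conclusions.

## 2. Preparations.

Let $\sigma>0$ be a simple singular value of $A$, with unit vectors $u_*,v_*$ such that $Av_*=\sigma u_*$ and $A^Tu_*=\sigma v_*$. We write $\|\cdot\|$ for the two-norm, and $(u,v)$ for the column vector obtained by stacking $u$ and $v$. Angles are taken between lines, so they lie in $[0,\pi/2]$.

Let $u,a,x\in\mathbb R^m$ be nonorthogonal to $u_*$, and let $v,b,y\in\mathbb R^n$ be nonorthogonal to $v_*$. Then the numbers

$$
\begin{aligned}
\varepsilon&:=\max\{\tan\angle(u,u_*),\ \tan\angle(v,v_*)\},\\
\delta&:=\max\{\tan\angle(a,u_*),\ \tan\angle(x,u_*),\ \tan\angle(b,v_*),\ \tan\angle(y,v_*)\}
\end{aligned}
$$

are finite. Provided that $x^Tu$ and $y^Tv$ are nonzero, define

$$
\theta=\frac{x^TAv}{x^Tu},\qquad \eta=\frac{y^TA^Tu}{y^Tv},\qquad
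B=\begin{pmatrix}-\theta I&A\\ A^T&-\eta I\end{pmatrix},\qquad r=B(u,v). \tag{2.1}
$$

In its most general form [4, (5.1)], the *JDSVD correction equation* is

$$
PBQ\,(s,t)=-r,\qquad a^Ts=b^Tt=0, \tag{2.2}
$$

where

$$
P=\begin{pmatrix}I-\frac{ux^T}{x^Tu}&0\\0&I-\frac{vy^T}{y^Tv}\end{pmatrix},\qquad
Q=\begin{pmatrix}I-\frac{\widetilde xa^T}{a^T\widetilde x}&0\\0&I-\frac{\widetilde yb^T}{b^T\widetilde y}\end{pmatrix},
$$

and $\widetilde x,\widetilde y$ are any vectors for which $a^T\widetilde x$ and $b^T\widetilde y$ are nonzero. An *exact step* replaces $(u,v)$ by $(u_+,v_+):=(u+s,v+t)$. We write $\varepsilon_+$ for the value of $\varepsilon$ at the new pair.

The constraints in (2.2) give $Q(s,t)=(s,t)$, and (2.1) gives $Pr=r$. So the equation says that $PB(u_+,v_+)=0$. Since the kernel of $P$ is $\operatorname{span}(u)\times\operatorname{span}(v)$, (2.2) is equivalent to (cf. [4, (7.1)])

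$$
\begin{aligned}
Av_+-\theta u_+&\in\operatorname{span}(u), &\qquad a^Tu_+&=a^Tu,\\
A^Tu_+-\eta v_+&\in\operatorname{span}(v), &\qquad b^Tv_+&=b^Tv.
\end{aligned} \tag{2.3}
$$

The scaling of the vectors affects neither solvability nor angles. For $a,b,x,y$ this is clear. If $(u,v)$ is replaced by $(cu,dv)$ with $cd\ne0$, then $(\theta,\eta)$ becomes $(\theta d/c,\eta c/d)$, and the solutions of (2.3) become $(cu_+,dv_+)$.

## 3. Convergence.

The following bound covers all choices of $a,b,x,y$ at once. Only the product $\delta\varepsilon$ has to be small.

**THEOREM 3.1.** *Let $\sigma>0$ be a simple singular value of $A$. There is a constant $K>0$, depending only on $A$ and $\sigma$, with the following property. If $K\delta\varepsilon\le1$, then $x^Tu$ and $y^Tv$ are nonzero, the correction equation (2.2) has exactly one solution, and*

$$
\varepsilon_+\le K\delta\varepsilon^2. \tag{3.1}
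$$

*Proof.* By $\mathcal O(\xi)$ we mean a scalar, vector, or matrix of norm at most a constant times $\xi$ whenever $\delta\varepsilon$ is below a positive threshold. The constant and the threshold depend only on $A$ and $\sigma$.

Take orthonormal bases of $\mathbb R^m$ and $\mathbb R^n$ that begin with $u_*$ and $v_*$. Then

$$
A=\begin{pmatrix}\sigma&0\\0&\hat A\end{pmatrix},\qquad\text{and we set}\qquad
C:=\begin{pmatrix}-\sigma I&\hat A\\ \hat A^T&-\sigma I\end{pmatrix}.
$$

The matrix $C$ is nonsingular. Indeed, $C(p,q)=0$ implies $p=\hat Aq/\sigma$ and $\hat A^T\hat Aq=\sigma^2q$, and by simplicity $\sigma$ is not a singular value of $\hat A$.

Scale $u,v,a,b,x,y$ to have first entry $1$, and write $u=(1,\hat u)$, $v=(1,\hat v)$, and so on. The norm of each hatted vector is the tangent of the corresponding angle. Thus $\hat u,\hat v$ have norm at most $\varepsilon$, and $\hat a,\hat b,\hat x,\hat y$ have norm at most $\delta$. In particular, $x^Tu$ and $y^Tv$ are at least $1-\delta\varepsilon>0$, and

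$$
\theta=\frac{\sigma+\hat x^T\hat A\hat v}{1+\hat x^T\hat u}=\sigma+\mathcal O(\delta\varepsilon),\qquad
\eta=\frac{\sigma+\hat y^T\hat A^T\hat u}{1+\hat y^T\hat v}=\sigma+\mathcal O(\delta\varepsilon). \tag{3.2}
$$

Write the unknowns as $u_+=(\mu,p)$ and $v_+=(\nu,q)$, with $\mu,\nu\in\mathbb R$. A vector lies in $\operatorname{span}(u)$ if and only if it equals its first entry times $u$, and likewise for $v$. So (2.3) reads

$$
\begin{aligned}
\hat Aq-\theta p&=(\sigma\nu-\theta\mu)\,\hat u, &\qquad \mu&=1+\hat a^T(\hat u-p),\\
\hat A^Tp-\eta q&=(\sigma\mu-\eta\nu)\,\hat v, &\qquad \nu&=1+\hat b^T(\hat v-q).
\end{aligned} \tag{3.3}
$$

Substituting for $\mu$ and $\nu$ leaves the square system

$$
\begin{pmatrix}-\theta(I+\hat u\hat a^T)&\hat A+\sigma\hat u\hat b^T\\ \hat A^T+\sigma\hat v\hat a^T&-\eta(I+\hat v\hat b^T)\end{pmatrix}
\begin{pmatrix}p\\q\end{pmatrix}
=\begin{pmatrix}(\sigma-\theta+\sigma\,\hat b^T\hat v-\theta\,\hat a^T\hat u)\,\hat u\\ (\sigma-\eta+\sigma\,\hat a^T\hat u-\eta\,\hat b^T\hat v)\,\hat v\end{pmatrix}.
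$$

By (3.2), its matrix is $C+\mathcal O(\delta\varepsilon)$ and its right-hand side is $\mathcal O(\delta\varepsilon^2)$. For small $\delta\varepsilon$, the Neumann series shows that the matrix has an inverse of norm at most $2\|C^{-1}\|$. Hence there is exactly one solution, and $(p,q)=\mathcal O(\delta\varepsilon^2)$. Now (3.3) gives $\mu,\nu=1+\mathcal O(\delta\varepsilon)$, so

$$
\varepsilon_+=\max\{\|p\|/|\mu|,\ \|q\|/|\nu|\}=\mathcal O(\delta\varepsilon^2).
$$

Take $K$ larger than both the constant in this bound and the reciprocal of the threshold. $\square$

We now repeat the exact step, with or without rescaling the iterates. Let $\varepsilon_k$ and $\delta_k$ be the values of $\varepsilon$ and $\delta$ in step $k$.

**COROLLARY 3.2.** *(Cf. [4, Prop. 6.2].) Let $\sigma>0$ be a simple singular value of $A$, and let $L>0$. In each of the following cases, if $\varepsilon_1$ is small enough, then all exact steps are well defined and $\varepsilon_k\to0$ at the stated rate.*

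*(a) If $\delta_k\le L$ in every step, then $\varepsilon_{k+1}\le KL\,\varepsilon_k^2$. In particular, the convergence is quadratic for fixed $a,b,x,y$ with $a^Tu_*$, $x^Tu_*$, $b^Tv_*$, $y^Tv_*$ nonzero.*

*(b) If $\delta_k\le L\varepsilon_k$ in every step, then $\varepsilon_{k+1}\le KL\,\varepsilon_k^3$.*

*Proof.* Let $\varepsilon_1\le\min\{1,1/(2KL)\}$. If $\varepsilon_k\le\varepsilon_1$, then in both cases $K\delta_k\varepsilon_k\le1/2$. So Theorem 3.1 applies and gives $\varepsilon_{k+1}\le K\delta_k\varepsilon_k^2\le\varepsilon_k/2$. The claims follow by induction. $\square$

**REMARK 3.3.** These results contain all of [4, Prop. 6.2], whose formulation differs in two respects.

First, it allows unnormalized singular vectors: $Av_0=\sigma_0u_0$ and $A^Tu_0=\tau_0v_0$, with $\sigma_0,\tau_0>0$ and $\sqrt{\sigma_0\tau_0}$ simple. Since $\sigma_0\|u_0\|^2=u_0^TAv_0=\tau_0\|v_0\|^2$, normalizing them gives our setting with $\sigma=\sqrt{\sigma_0\tau_0}$.

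Second, its cubic case is phrased with a small parameter $h$: one assumes that $a=x$, $b=y$, and that the angular errors of $u,v,x,y$ are of order $h$. Then $\delta$ and $\varepsilon$ are of order $h$, and by (3.1) the new angular errors are of order $h^3$, as required.

## 4. Various aspects of the bound.

### 4.1. Choices for the test and normalization vectors.

In the coordinates of §3 we have $Av=(\sigma,\hat A\hat v)$ and $A^Tu=(\sigma,\hat A^T\hat u)$. So every choice

$$
a,x\in\{u,Av\},\qquad b,y\in\{v,A^Tu\}
$$

satisfies Corollary 3.2(b) with $L=\|A\|/\sigma$. This includes the test vectors $(x,y)=(Av,v)$ combined with $(a,b)=(u,v)$, proposed in [4, (7.5)] to obtain a symmetric operator. In general $a\ne x$ for this variant, so the cubic statement of [4] does not cover it.

### 4.2. Sharpness.

The order $\delta\varepsilon^2$ in (3.1) is attained. Take $A=\operatorname{diag}(1,0)$, $\sigma=1$, $u=v=(1,\varepsilon)$, and $a=b=x=y=(1,\delta)$, with $\delta\varepsilon$ small. Then $\theta=\eta=1/(1+\delta\varepsilon)$, and (2.3) is solved by

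$$
u_+=v_+=\frac{1}{1-\delta\varepsilon}\,(1,-\delta\varepsilon^2).
$$

Hence $\varepsilon_+=\delta\varepsilon^2$.

### 4.3. The approximate singular values.

The product $\theta\eta$ does not depend on the scaling, so (3.2) gives $\sqrt{\theta\eta}=\sigma+\mathcal O(\delta\varepsilon)$. Dividing $(1,\hat u)$ and $(1,\hat v)$ by their norms multiplies $\theta$ and $\eta$ by factors $1+\mathcal O(\varepsilon^2)$. For these unit vectors, therefore, $\theta,\eta=\sigma+\mathcal O(\delta\varepsilon+\varepsilon^2)$. In both cases of Corollary 3.2, the errors in these values are thus at most a constant times $\varepsilon_k$.

### 4.4. Subspace acceleration.

In practice, $s$ and $t$ are used to expand two search spaces that contain $u$ and $v$, and the next pair is extracted from the expanded spaces $\mathcal U$ and $\mathcal V$. Since $u_+\in\mathcal U$ and $v_+\in\mathcal V$, (3.1) also bounds the tangents of $\angle(\mathcal U,u_*)$ and $\angle(\mathcal V,v_*)$. The proof in [4] does not treat the extraction, and we make no claim for a general extraction either.

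For the standard algorithm for the largest singular value [4, Alg. 4.1], however, the usual Rayleigh quotient argument (cf. [7, Ch. 11]) suffices. That algorithm selects unit vectors $u'\in\mathcal U$ and $v'\in\mathcal V$ that maximize $u'^TAv'$.

**PROPOSITION 4.1.** *Let $\sigma>0$ be the largest singular value of $A$ and be simple, so that $\gamma:=\sigma-\|\hat A\|>0$. For $u',v'$ as above, the angles $\varphi=\angle(u',u_*)$ and $\psi=\angle(v',v_*)$ satisfy*

$$
\sin^2\varphi+\sin^2\psi\le\frac{4\sigma}{\gamma}\,\varepsilon_+^2.
$$

*Proof.* Let $\varphi_+,\psi_+\le\varepsilon_+$ be the corresponding angles of $u_+$ and $v_+$. Comparing $u',v'$ with the unit multiples of $u_+,v_+$ that have positive first entries, we find

$$
u'^TAv'\ge\sigma\cos\varphi_+\cos\psi_+-\sigma\sin\varphi_+\sin\psi_+=\sigma\cos(\varphi_++\psi_+)\ge\sigma-2\sigma\varepsilon_+^2.
$$

On the other hand, by the arithmetic-geometric mean inequality,

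$$
u'^TAv'\le\sigma\cos\varphi\cos\psi+\|\hat A\|\sin\varphi\sin\psi\le\sigma-\tfrac12\gamma\,(\sin^2\varphi+\sin^2\psi).
$$

Together these give the result. $\square$

In this algorithm $a=x=u$ and $b=y=v$, so $\delta=\varepsilon$. With exact solves and a simple nonzero largest singular value, its local convergence is therefore cubic with the extraction included.

## 5. Conclusions.

Near a simple nonzero singular value, the error after an exact JDSVD step solves a linear system with matrix $C+\mathcal O(\delta\varepsilon)$ and right-hand side $\mathcal O(\delta\varepsilon^2)$, where $C$ is fixed and nonsingular. This gives the solvability of the correction equation and both convergence rates of [4]. It also shows that the cubic rate requires only that the test and normalization vectors be as accurate as the iterates, and not that they be equal.
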